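\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Equality in the second-order maximum principle for a scalar weakly singular Volterra integral equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask in how many independent directions the second-order maximum principle can hold with equality. The state equation is the scalar equation $D^{\alpha}y=\lambda y+u$ on $[0,T]$, and the control is unconstrained and enters the cost through $\frac12\int u^2$. For $\alpha=1$ there is at most one such direction. For $0<\alpha<1$ we prove that this bound holds for all state costs if and only if $\lambda T^{\alpha}$ is at most an explicit constant. Any given number of directions, and any given finite Taylor expansion of the reduced cost along them, occurs once $\lambda T^{\alpha}$ is large enough. If moreover $\alpha>1/2$ and instant costs are allowed, any given closed manifold occurs as the set of optimal controls for large $\lambda T^{\alpha}$.
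\end{abstract}

\begin{keyword}
Second-order maximum principle, singular Volterra integral equation, singular control, eigenvalue multiplicity, universality.
\end{keyword}

\end{frontmatter}

\section{Introduction.}

Fix $0<\alpha<1$, $\lambda\in\R$ and $T>0$, and let a scalar state be driven by
\begin{align}\label{state}
y(t)=\frac1{\Gamma(\alpha)}\int_0^t\frac{\lambda y(s)+u(s)}{(t-s)^{1-\alpha}}\,ds,\quad a.e.\quad t\in[0,T].
\end{align}
The control $u(\cdot)$ ranges over $L^2(0,T)$. It is charged a running cost and instant costs at times $0<t_1<\dots<t_m\le T$:
\begin{align}\label{cost}
J(u(\cdot))=\int_0^T\Big[\frac12u^2(t)+g(t,y(t))\Big]dt+\sum_{i=1}^m h^i(y(t_i)).
\end{align}

This is about the simplest problem in the class for which Lin and Yong \cite{ly} proved a maximum principle. For state constraints see \cite{mo}, for linear-quadratic problems see \cite{hly}, and for the fractional Legendre condition see \cite{bf}. Gasimov and Mahmudov \cite{gm} gave a second-order maximum principle, which says that a certain quadratic form has a sign along an optimal singular control. It decides nothing in the directions where the form vanishes. \emph{How many such directions can there be, and what can the cost do along them?}

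For $\alpha=1$ the answer is elementary. A singular control and its state solve a planar Hamiltonian system, with jumps at the $t_i$ and with $y(0)=0$, so they are determined by the number $u(0)$. The same holds for the linearized system. Hence there is at most one direction of equality, whatever $\lambda$, $T$, $g$ and $h^i$ are.

For $\alpha<1$ and $m=0$, the question concerns the multiplicity of the lowest eigenvalue of $(D^\alpha-\lambda)^*(D^\alpha-\lambda)+q(t)$. On the whole line and for $\lambda>0$, this is a difference of two fractional Laplacians plus a potential. The closest work we know is that of Dipierro, Proietti Lippi, Sportelli and Valdinoci \cite{d1,d2}, who study the spectrum of signed superpositions of fractional Laplacians and show that a term of the wrong sign can destroy the elliptic maximum principle. Abatangelo and Jarohs \cite{aj} found sign-changing first eigenfunctions for higher-order fractional Laplacians. In contrast, the eigenvalues of the fractional Laplacian on an interval are all simple \cite{kw}. We know of no sharp threshold for simplicity, and no example of unbounded multiplicity, for the operator above.

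We give both, and then show that the cost along the directions of equality is essentially arbitrary. Several tools are borrowed. The sign argument below the threshold is the Beurling--Deny argument \cite[Section XIII.12]{rs}. The duality between potentials and densities comes from Lieb \cite{li}. Stabilizing a multiple eigenvalue by transversality, and transferring it from a singular model, is the method of Arnold and Colin de Verdi\`ere \cite{c1,c2}. Our induction on the multiplicity uses a form of reflection positivity \cite{fils}. Theorem \ref{t2} is in the spirit of the jet realization theorem of Fiedler and Pol\'a\v{c}ik \cite{fp} for nonlocal parabolic equations.

\section{Main Result.}

$\bullet$ (A1): $g(t,y)$ is measurable in $t$ and of class $C^2$ in $y$, and $g(t,0)$, $g_y(t,0)$, $g_{yy}(t,y)$ are bounded.

$\bullet$ (A2): $h^i\in C^2(\R)$. If $\alpha\le1/2$, then $m=0$, because $y(t_i)$ is then undefined for general $u\in L^2$.

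\medskip
Let $I^\alpha$ be the Riemann--Liouville integral and $D^\alpha$ its inverse. The solution of \eqref{state} is $y=Su$, where $S=\sum_{n\ge1}\lambda^{n-1}I^{n\alpha}$. We write $\|\cdot\|$ for the $L^2$ norm, and use the same letter for a quadratic form and its bilinear form.

\begin{definition}
A control $u$ with state $y$ is \emph{singular} if the first variation of $J$ vanishes at $u$; this is the condition $H_u=0$ of \cite{gm}. The second-order maximum principle of \cite{gm} reads here
\begin{align}\label{soc}
\Omega(v):=\int_0^T\big[v^2+g_{yy}(t,y(t))Y^2\big]dt+\sum_{i=1}^mh^i_{yy}(y(t_i))Y(t_i)^2\ge0,\qquad Y=Sv,\quad v\in L^2(0,T).
\end{align}
If it holds, the \emph{nullity} of $u$ is the dimension of the linear space $\{v:\Omega(v)=0\}$. We let $N$ be the supremum of the nullities of all singular controls satisfying \eqref{soc}, over all costs satisfying (A1) and (A2).
\end{definition}

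Put
\begin{align}\label{phi}
\kappa_\alpha=\min_{0<x<1}\Phi(x),\qquad
\Phi(x)=\frac{\Gamma(1+2\alpha)}{\Gamma(1+\alpha)}\,x^{-\alpha}+\frac{\alpha}{\Gamma(1-\alpha)}\int_1^\infty\Big(\frac{x}{\rho(\rho-x)}\Big)^{1+\alpha}d\rho .
\end{align}
The minimum exists and is positive, since $\Phi$ is positive, continuous and tends to $+\infty$ at both ends.

\begin{theorem}\label{t1}
Let $0<\alpha<1$.
\begin{itemize}
\item[(a)] If $\lambda T^\alpha\le\kappa_\alpha$, then $N=1$. Moreover, under (A1) and (A2) any two optimal states are ordered almost everywhere, so $u\mapsto\int_0^TSu\,dt$ is injective on the set of optimal controls.
\item[(b)] If $\lambda T^\alpha>\kappa_\alpha$, then $2\le N\le1+C_\alpha\lambda^{1/\alpha}T$.
\item[(c)] For every $k\ge1$ there is $\tau_k=\tau_k(\alpha)$ with the following property. If $\lambda T^\alpha\ge\tau_k$, there is a polynomial $q$ such that, for $g=\frac12q(t)y^2$ and $m=0$, the control $u=0$ is optimal and has nullity exactly $k$.
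\end{itemize}
\end{theorem}

Our $\tau_k$ are not explicit, and we do not determine the true growth rate of $N$.

Suppose now that $m=0$, that $g$ is a polynomial in $(t,y)$ for $|y|\le1$, and that $u=0$ is singular and satisfies \eqref{soc}. Let $v_1,\dots,v_d$ be a basis of the null space of $\Omega$. For small $\delta>0$, the \emph{reduced cost} is the germ at $0\in\R^d$ of
\begin{align*}
j(\xi)=\min\Big\{J\Big(\sum_i\xi_iv_i+w\Big):\ w\perp v_1,\dots,v_d,\ \|w\|_\infty\le\delta\Big\}.
\end{align*}
We shall see that it is well defined and analytic, and that $u=0$ is a local minimizer in $L^\infty$ exactly when $0$ is a local minimizer of $j$.

\begin{theorem}\label{t2}
Let $0<\alpha<1$, $d\ge1$, $r\ge3$, and let $\lambda T^\alpha$ be large enough in terms of $\alpha,d,r$. Let $F$ be any polynomial on $\R^d$ whose terms have degrees between $3$ and $r$. Then there is a $g$ as above, satisfying (A1), for which $u=0$ has nullity $d$ and, in a suitable basis,
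\begin{align*}
j(\xi)=F(\xi)+O(|\xi|^{r+1}).
\end{align*}
\end{theorem}

Thus a fourth-order test for these scalar problems already has to decide the positivity of arbitrary quartic forms. With instant costs the realization becomes exact and global.

\begin{theorem}\label{t3}
Let $1/2<\alpha<1$.
\begin{itemize}
\item[(a)] Let $F(\xi)=\sum_{i=1}^m\varphi_i(\ell_i\cdot\xi)$, where $\ell_1,\dots,\ell_m$ span $\R^d$ and the $\varphi_i\in C^\infty(\R)$ have bounded second derivatives. Let $\lambda T^\alpha$ be large enough in terms of $\alpha$ and $m$. Then there are a polynomial $q$, instants $t_i$, functions $h^i\in C^\infty(\R)$ and a smooth embedding $\xi\mapsto u_\xi$ of $\R^d$ into $L^2(0,T)$ such that the following holds for $g=\frac12q(t)y^2$.

The singular controls are exactly the $u_\xi$ with $F'(\xi)=0$. Such a control has cost $F(\xi)$. It satisfies \eqref{soc} if and only if $F''(\xi)\ge0$, and its nullity is then $\dim\ker F''(\xi)$. It is optimal if and only if $\xi$ minimizes $F$.
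\item[(b)] Let $Z=\{P_1\ge0,\dots,P_l\ge0\}\subset\R^n$ be nonempty and compact, with polynomials $P_j$. If $\lambda T^\alpha$ is large enough in terms of $\alpha$ and $Z$, there is a cost as in (a) whose set of optimal controls is homeomorphic to $Z$. This covers all closed smooth manifolds and all finite simplicial complexes.
\end{itemize}
\end{theorem}

The proofs rest on five lemmas. The first describes the space of states $X=I^\alpha(L^2(0,T))$, normed by $\|D^\alpha Y\|$.

\begin{lemma}\label{l1}\cite[Theorem 2.1]{gly}
With equivalent norms, $X$ equals $H^\alpha(0,T)$ if $\alpha<1/2$, equals $\{Y\in H^{1/2}(0,T):t^{-1/2}Y\in L^2\}$ if $\alpha=1/2$, and equals $\{Y\in H^\alpha(0,T):Y(0)=0\}$ if $\alpha>1/2$.
\end{lemma}

Hence $X$ embeds compactly in $L^2$, and in $C[0,T]$ if $\alpha>1/2$. It contains $Y^\pm=\max(\pm Y,0)$ together with $Y$. If $Y_n\to Y$ in $X$, then $(\pm Y_n-1/n)^+\to Y^\pm$ in $X$, by dominated convergence in the Gagliardo integral. The operator $S$ is an isomorphism of $L^2$ onto $X$, and
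\begin{align*}
a_T(Y):=\int_0^T(D^\alpha Y-\lambda Y)^2dt\quad\text{satisfies}\quad a_T(Sv)=\|v\|^2 .
\end{align*}

On the whole line $D^\alpha$ has symbol $(i\zeta)^\alpha$, and $|(i\zeta)^\alpha-\lambda|^2=|\zeta|^{2\alpha}-2\lambda\cos(\pi\alpha/2)|\zeta|^\alpha+\lambda^2$. The singular integral formula for the fractional Laplacian gives, for $Y\in H^\alpha(\R)$,
\begin{align}
a(Y)&:=\int_\R(D^\alpha Y-\lambda Y)^2dt=\lambda^2\|Y\|^2-\frac12\iint K(t-s)(Y(t)-Y(s))^2\,ds\,dt,\nonumber\\
K(r)&=\frac{\sin\pi\alpha}{\pi}\Big[\frac{\lambda\Gamma(1+\alpha)}{|r|^{1+\alpha}}-\frac{\Gamma(1+2\alpha)}{|r|^{1+2\alpha}}\Big].\label{K}
\end{align}
This form is invariant under translations and reflections. If $Y,Z\ge0$ and $YZ=0$, or if $Y,Z$ have disjoint compact supports, then
\begin{align}\label{cross}
a(Y,Z)=\iint K(t-s)Y(t)Z(s)\,ds\,dt .
\end{align}

The letter $O$ will denote a finite union of bounded open intervals with disjoint closures, and $X(O)$ the space of $Y\in H^\alpha(\R)$ that vanish a.e.\ outside $O$. If $\overline O\subset(0,T)$, then $X(O)$ consists of the elements of $X$ that vanish outside $O$, and on this space
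\begin{align}\label{tail}
a_T(Y)=a(Y)-\int_T^\infty\Big(\int_O\omega(r-s)Y(s)\,ds\Big)^2dr,\qquad\omega(r)=\frac{\alpha}{\Gamma(1-\alpha)}\,r^{-1-\alpha}.
\end{align}
Indeed, $D^\alpha Y=0$ to the left of $O$, and $D^\alpha Y=-\omega*Y$ to the right of $O$. Accordingly, put
\begin{align*}
K_T(t,s)=K(t-s)-\int_T^\infty\omega(r-t)\omega(r-s)\,dr .
\end{align*}
The substitution $r=s+(T-s)\rho$ gives
\begin{align}\label{KT}
K_T(t,s)=\omega(t-s)\Big[\lambda-(T-s)^{-\alpha}\,\Phi\Big(\frac{t-s}{T-s}\Big)\Big],\qquad0<s<t<T .
\end{align}

\begin{lemma}\label{l2}
For every $Y\in X$,
\begin{align*}
a_T(Y^+,Y^-)\le\int_0^T\!\!\int_0^TK_T(t,s)Y^+(t)Y^-(s)\,ds\,dt .
\end{align*}
\end{lemma}

\begin{proof}
Let $U,Z$ be Lipschitz with disjoint compact supports in $(0,T]$. We claim that $a_T(U,Z)=\iint K_T(t,s)U(t)Z(s)$. If both vanish near $T$, this follows from \eqref{cross} and \eqref{tail}.

Suppose that $T\in\operatorname{supp}U$. Let $U_\delta=\chi_\delta U$, where $0\le\chi_\delta\le1$ is smooth, vanishes on $[0,T-\delta]$ and equals $1$ near $T$. On a fixed neighbourhood of $T$ we have $Z=0$, and $D^\alpha Z$ is smooth there. So for small $\delta$ an integration by parts gives
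\begin{align*}
a_T(U_\delta,Z)=\int_{T-\delta}^T\big[(I^{1-\alpha}U_\delta)'-\lambda U_\delta\big]D^\alpha Z\,dt=O(\delta^{1-\alpha}).
\end{align*}
Also $K_T(t,s)=O((T-t)^{-\alpha})$ on $\operatorname{supp}U\times\operatorname{supp}Z$. Hence the identity for $U-U_\delta$ passes to the limit.

Now take $Y_n\in I^\alpha(C_c^\infty(0,T))$ converging to $Y$ in $X$ and a.e., and apply the claim to $(Y_n-1/n)^+$ and $(-Y_n-1/n)^+$. Since $K_T\le K$ is bounded above, Fatou's lemma gives the result.
\end{proof}

\begin{definition}
Let $b$ be a bounded quadratic form on a real Hilbert space $\mathcal H$, and let $P:\mathcal H\to L^2(O)$ be bounded and linear. The pair $(b,P)$ is \emph{$k$-regular} if
\begin{itemize}
\item $b\ge0$, its null space $E$ has dimension $k$, and $b$ is coercive on a closed complement of $E$;
\item for a basis $e_1,\dots,e_k$ of $E$, the products $(Pe_i)(Pe_j)$, $i\le j$, are linearly independent in $L^1(O)$.
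\end{itemize}
Neither condition depends on the choice of complement or basis. We omit $P$ when it is an inclusion.
\end{definition}

\begin{lemma}\label{l3}
Let $(b,P)$ be $k$-regular and let $\mathcal W$ be a closed complement of $E$. Let $(b',P')$ be close in norm to $(b,P)$, and let $\Sigma$ be a small quadratic form on $E$. Then there are a polynomial $p$ of bounded degree and a linear map $R:E\to\mathcal W$ such that $b''(v)=b'(v)+\int p\,(P'v)^2$ is coercive on $\mathcal W$ and
\begin{align}\label{split}
b''(e+Re+w)=\Sigma(e)+b''(w),\qquad e\in E,\ w\in\mathcal W .
\end{align}
Both $p$ and $R$ depend continuously on $(b',P',\Sigma)$ and vanish at $(b,P,0)$. If $\Sigma=0$, then $(b'',P')$ is $k$-regular.
\end{lemma}

\begin{proof}
By the independence of the products and the Weierstrass theorem, the map sending $p$ to the form $e\mapsto\int p(Pe)^2$ takes the polynomials onto the quadratic forms on $E$. Restrict $p$ to a space of polynomials on which this map is bijective.

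For $(b',P',p)$ near $(b,P,0)$, the form $b''$ is coercive on $\mathcal W$. Let $Re$ minimize $b''(e+w)$ over $w\in\mathcal W$. Then \eqref{split} holds with $\Sigma'(e)=b''(e+Re)$ in place of $\Sigma$. Both $R$ and $\Sigma'$ are smooth in $(b',P',p)$ and vanish at $(b,P,0)$. The derivative of $\Sigma'$ in $p$ at that point is the bijection above. So the implicit function theorem solves $\Sigma'=\Sigma$ for $p$. The last assertion holds because linear independence in $L^1$ is an open condition.
\end{proof}

Eigenvalues of forms are always taken with respect to the $L^2$ norm.

\begin{lemma}\label{l4}
Let $\Delta=(-\eps,\eps)$, and let $\Theta$ be a symmetric kernel on $\Delta^2$ with $|\Theta|\le M$. If $\eps$ is small in terms of $M,\alpha,\lambda$, then the lowest eigenvalue of $a(Z)+\iint\Theta(t,s)Z(t)Z(s)$ on $X(\Delta)$ is simple, with an eigenfunction that is positive a.e.\ in $\Delta$. The two lowest eigenvalues $\nu_1,\nu_2$ of $a$ on $X(\Delta)$ satisfy $\nu_2-\nu_1\to\infty$ as $\eps\to0$.
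\end{lemma}

\begin{proof}
Let $b\ge0$ be the form shifted by its lowest eigenvalue. For small $\eps$ we have $K+\Theta\le-1$ on $\Delta^2$. By \eqref{cross},
\begin{align*}
b(Z)\ge-2b(Z^+,Z^-)\ge2\int Z^+\int Z^- .
\end{align*}
So no nonzero null vector has integral zero, and the null space is spanned by one function $Z\ge0$. For $0\le\phi\in C_c^\infty(\Delta)$,
\begin{align*}
b(\phi)=b(\phi-nZ)\ge2\int_{\{Z=0\}}\phi\ \int_\Delta(nZ-\phi).
\end{align*}
Letting $n\to\infty$ shows that $Z>0$ a.e.

After dilation to $(-1,1)$, the Rayleigh quotient of $\eps^{2\alpha}a$ becomes that of $a$ with $\lambda$ replaced by $\eps^\alpha\lambda$. These forms converge in norm to the form with $\lambda=0$, whose lowest eigenvalue is simple by the same argument. By the min-max principle, $\eps^{2\alpha}(\nu_2-\nu_1)$ has a positive limit.
\end{proof}

The next lemma is the main construction. Write $a_q(Y)=a(Y)+\int qY^2$ for bounded $q$. On $X(O)$ this is a coercive form plus a compact one. Hence, if it is nonnegative, it is coercive on a complement of its null space.

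\begin{lemma}\label{l5}
Let $\lambda=1$. For every $k\ge1$ there are $O$ and $q\in L^\infty(O)$ such that $a_q$ is $k$-regular on $X(O)$.
\end{lemma}

\begin{proof}
For $k=1$ take $O=\Delta$ and $q=-\nu_1$ from Lemma \ref{l4}. Let $(O,q)$ work for $k$, and translate it so that $\overline O\subset(0,\infty)$. We shall place it opposite its mirror image, keep $k$ odd null vectors, and create an even one in the middle. By \eqref{K},
\begin{align}\label{lap}
K(r)=\int_0^\infty e^{-\rho|r|}\sigma(\rho)\,d\rho,\qquad\sigma(\rho)=\frac{\sin\pi\alpha}\pi(\rho^\alpha-\rho^{2\alpha}),
\end{align}
and $\sigma>0$ on $(0,1)$. Put $\widetilde Y(\rho)=\int_0^\infty e^{-\rho s}Y(s)\,ds$.

$\bullet$ \emph{The mirror image.} For $L\ge1$ let $O_1=(O+L)\cup(-O-L)$, with the even potential $q_1(t)=(q+p)(|t|-L)$. For $Y\in X(O)$, the value of $a_{q_1}$ at $Y(t-L)\pm Y(-t-L)$ is $2[a_{q+p}(Y)\pm B_L(Y)]$, where
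\begin{align*}
B_L(Y)=\iint K(2L+t+s)Y(t)Y(s)\,ds\,dt=\int_0^\infty e^{-2L\rho}\sigma(\rho)\widetilde Y(\rho)^2d\rho .
\end{align*}
As $L\to\infty$, $B_L\to0$ in norm. Lemma \ref{l3} gives $p=p_L\to0$ such that $b_L=a_{q+p}-B_L$ is $k$-regular.

Let $\beta(Y)=\int_0^{1/2}\sigma\widetilde Y^2d\rho$. Then $B_L(Y)\ge e^{-L}\beta(Y)-Ce^{-2L}\|Y\|^2$. Since $\widetilde Y$ is entire, $\beta(Y)>0$ for $Y\ne0$. So $a_q+2\beta$ is coercive, and $b_L+2\beta$ is uniformly coercive for large $L$. Using $b_L\ge0$, we get
\begin{align*}
a_{q+p}(Y)+B_L(Y)&=b_L(Y)+2B_L(Y)\ge e^{-L}(b_L+2\beta)(Y)-2Ce^{-2L}\|Y\|^2\\
&\ge(ce^{-L}-2Ce^{-2L})\|Y\|_{H^\alpha}^2 .
\end{align*}
Fix a large $L$. Then $a_{q_1}$ is $k$-regular on the odd functions of $X(O_1)$ and coercive on the even ones. From now on constants may depend on $O_1$ and $q_1$.

$\bullet$ \emph{The middle interval.} Let $\Delta=(-\eps,\eps)$ with $\eps$ small, and let $O_2=O_1\cup\Delta$. Use the potential $q_1+p$ on $O_1$, where $p$ is now an even polynomial, and the constant $\theta-\nu_1$ on $\Delta$, where $|\theta|\le1$. For $Y\in X(O_1)$ and $Z\in X(\Delta)$, the resulting form is
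\begin{align*}
b(Y+Z)=a_{q_1+p}(Y)+2a(Y,Z)+a_{\theta-\nu_1}(Z),\qquad|a(Y,Z)|\le C\sqrt\eps\,\|Y\|\,\|Z\| .
\end{align*}
It is the direct sum of its odd and even parts. The estimates below are uniform in $\theta$.

For odd $Z$, Lemma \ref{l4} gives $a_{\theta-\nu_1}(Z)\ge(\nu_2-\nu_1-1)\|Z\|^2\ge\|Z\|^2$. So for odd $Y$, the minimum of $b(Y+Z)$ over odd $Z$ is attained at a unique $Z$, and $\|Z\|\le C\sqrt\eps\|Y\|$. The minimum equals $a_{q_1+p}(Y)-d_\theta(Y)$, where the form $d_\theta$ is independent of $p$, continuous in $\theta$ and of norm $O(\eps)$. Lemma \ref{l3} gives $p_\theta$, continuous in $\theta$ and tending to $0$ with $\eps$, that makes this form $k$-regular. Only the even part of $p_\theta$ matters, so we take $p_\theta$ even.

With $p=p_\theta$, the odd part of $b$ is nonnegative for every $\theta$. Its null space has a basis $U_1,\dots,U_k$ with $\|U_j\|_{L^2(\Delta)}\le C\sqrt\eps$, whose restrictions to $O_1$ converge, as $\eps\to0$, to a basis of the odd null space of $a_{q_1}$.

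On even functions $a_{q_1+p_\theta}$ is uniformly coercive. Let $G_\theta$ be its solution operator, and put $K_t(s)=\frac12[K(s-t)+K(s+t)]$ for $t\in\Delta$, $s\in O_1$. The minimum of $b(Y+Z)$ over even $Y$ is
\begin{align}\label{even}
a_{\theta-\nu_1}(Z)+\iint\Theta_\theta(t,s)Z(t)Z(s)\,ds\,dt,\qquad\Theta_\theta(t,s)=-\int_{O_1}(G_\theta K_t)K_s .
\end{align}
The kernel $\Theta_\theta$ is even in each variable and bounded independently of $\eps$. So the lowest eigenvalue of \eqref{even} on $X(\Delta)$ is $\theta+O(\eps)$. It is continuous in $\theta$, and we fix $\theta$ so that it vanishes. By Lemma \ref{l4} it is simple, with an eigenfunction that is positive a.e.\ and therefore even. Thus the even part of $b$ is nonnegative, and its null space is spanned by one function $U_0$ with
\begin{align*}
U_0>0\ \text{ a.e. in }\Delta,\qquad\|U_0\|_{L^2(\Delta)}=1,\qquad\|U_0\|_{L^2(O_1)}\le C\sqrt\eps .
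\end{align*}
Hence $b\ge0$ on $X(O_2)$, with a null space of dimension $k+1$.

$\bullet$ \emph{Independence of the products.} By parity, a linear relation among the products splits into
\begin{align*}
c_0U_0^2+\sum_{1\le i\le j}c_{ij}U_iU_j=0\qquad\text{and}\qquad U_0U=0,\quad U\in\operatorname{span}(U_1,\dots,U_k).
\end{align*}
In the first relation, the norms in $L^1(O_1)$ give $\max|c_{ij}|\le C\eps|c_0|$, and the norms in $L^1(\Delta)$ give $|c_0|\le C\eps\max|c_{ij}|$. For small $\eps$, all these coefficients vanish.

The second relation gives $U=0$ on $\Delta$. Since $U$ is a null vector, $a(U,Z)=0$ for all $Z\in X(\Delta)$. By \eqref{cross}, \eqref{lap} and the oddness of $U$,
\begin{align*}
0=\int_{O_1}K(t-s)U(s)\,ds=2\int_0^\infty\sinh(\rho t)\,\sigma(\rho)\widetilde U(\rho)\,d\rho,\qquad t\in\Delta .
\end{align*}
Since $\widetilde U(\rho)=O(e^{-\rho})$, the last integral is holomorphic in the strip $|\operatorname{Re}t|<1$, and so it vanishes on the imaginary axis. Thus the sine transform of $\sigma\widetilde U$ is zero. Hence $\widetilde U=0$ and $U=0$. The form $b$ is $(k+1)$-regular.
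\end{proof}

\subsection{Proof of Theorem \ref{t1}.}

Regard $\Omega$ as a form in $Y=Sv\in X$. Suppose that $\Omega\ge0$ and $\Omega(Y)=0$. Since $Y^+Y^-=0$, we have $0=\Omega(Y^+)+\Omega(Y^-)-2a_T(Y^+,Y^-)$. Lemma \ref{l2} then gives
\begin{align}\label{key}
\iint K_T(t,s)Y^+(t)Y^-(s)\,ds\,dt\ge0 .
\end{align}
Let $\mu(q)$ be the lowest eigenvalue of $a_T(Y)+\int qY^2$ on $X$. Its multiplicity is the nullity of $u=0$ for $g=\frac12(q-\mu(q))y^2$ and $m=0$. In particular $N\ge1$. Note also that if $\lambda>0$, rescaling $t$, $y$ and $u$ turns the problem into one of the same form with coefficient $1$ and horizon $\lambda^{1/\alpha}T$.

$\bullet$ \emph{Part (a).} By \eqref{KT}, $K_T<0$ in $(0,T)^2$ off the diagonal. By \eqref{key}, every null state has one sign. So $Y\mapsto\int Y$ is injective on the null space, and $N=1$.

Let $y,z$ be optimal states and $W=y-z$. The functions $\max(y,z)=z+W^+$ and $\min(y,z)=z-W^-$ are states too. Writing $J$ as a function of the state, we see that the terms with $g$ and $h^i$ cancel in
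\begin{align*}
0\le J(z+W^+)+J(z-W^-)-J(y)-J(z)=a_T(W^+,W^-).
\end{align*}
By Lemma \ref{l2}, $W^+=0$ or $W^-=0$.

$\bullet$ \emph{The upper bound in (b).} Take $\lambda=1$. We have $K_T\le K$. Moreover $K(r)\le-c|r|^{-1-2\alpha}$ for small $r$, and $K(r)\le C(1+|r|)^{-1-\alpha}$ for all $r$. Cover $(0,T)$ by $n=\lceil T/\ell\rceil$ consecutive intervals $\Delta_j$ of small length $\ell$. If the nullity exceeds $n$, some null state $Y\ne0$ has integral zero over every $\Delta_j$. Put $m_j=\int_{\Delta_j}Y^+=\int_{\Delta_j}Y^-$. Then \eqref{key} gives
\begin{align*}
0\le-c\,\ell^{-1-2\alpha}\sum_jm_j^2+C\sum_{i\ne j}\frac{m_im_j}{(1+(|i-j|-1)\ell)^{1+\alpha}}\le\big(-c\,\ell^{-1-2\alpha}+C'\ell^{-1}\big)\sum_jm_j^2 .
\end{align*}
This is false for a small $\ell$ that depends only on $\alpha$.

$\bullet$ \emph{The lower bound in (b).} By \eqref{KT}, there are pairs $0<s<t<T$ with $K_T(t,s)\ge0$. The infimum $\ell$ of $t-s$ over these pairs is positive. The bracket in \eqref{KT} increases strictly with $T-s$ when the argument of $\Phi$ is fixed. So there is a pair $s_1<s_3$ with $K_T(s_3,s_1)>0$ and $s_3-s_1<2\ell$. Its midpoint $s_2$ satisfies $K_T(s_2,s_1)<0$ and $K_T(s_3,s_2)<0$.

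Choose $w_j>0$ such that $|K_T(s_i,s_j)|w_iw_j=1$ for $i\ne j$. Let $\phi_j\ge0$ be smooth, of integral $w_j$ and supported in $\Delta_j=(s_j-\eps,s_j+\eps)$. Put
\begin{align*}
\phi=\sum_{j=1}^3\phi_j,\qquad Z_1=\sum_{j=1}^3\cos\frac{j\pi}3\,\phi_j,\qquad Z_2=\sum_{j=1}^3\sin\frac{j\pi}3\,\phi_j,\qquad A=a_T(Z_1)+a_T(Z_2).
\end{align*}
Then $Z_1^2+Z_2^2=\phi^2$, and as $\eps\to0$,
\begin{align*}
a_T(\phi)-A=2\sum_{i<j}a_T(\phi_i,\phi_j)\Big(1-\cos\frac{(j-i)\pi}3\Big)\longrightarrow2\Big(-\frac12-\frac12+\frac32\Big)=1 .
\end{align*}
Let $Y\in X$ satisfy $|Y|=\phi$, and put $x_j=w_j^{-1}\int_{\Delta_j}Y\in[-1,1]$. Since $K_T<0$ on each $\Delta_j^2$, Lemma \ref{l2} gives, uniformly in $Y$,
\begin{align*}
a_T(\phi)-a_T(Y)=4a_T(Y^+,Y^-)\le2(x_1x_2+x_2x_3-x_1x_3-1)+o(1)\le o(1).
\end{align*}
The last step is checked at the vertices of the cube, because the expression is affine in each $x_j$. Fix a small $\eps$ and rescale so that $\|\phi\|=1$. We have shown that
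\begin{align}\label{frus}
a_T(Y)>A\quad\text{for every }Y\in X\text{ with }|Y|=\phi .
\end{align}

Suppose that $\mu(q)$ is simple for every polynomial $q$. Testing with $Z_1$ and $Z_2$ gives $\mu(q)-\int q\phi^2\le A$. Hence
\begin{align*}
\mu(q)-\int q\phi^2-\frac1{2n}\|q\|^2
\end{align*}
has a maximizer $q_n$ among the polynomials of degree at most $n$. Comparison with $q=0$ gives $\|q_n\|^2\le2nA$. A simple eigenvalue is differentiable, so the normalized eigenfunction $Y_n$ for $\mu(q_n)$ satisfies
\begin{align*}
\int p\,(Y_n^2-\phi^2)=\frac1n\int p\,q_n,\qquad\deg p\le n .
\end{align*}
Taking $p=q_n$, we find $a_T(Y_n)=\mu(q_n)-\int q_nY_n^2\le\mu(q_n)-\int q_n\phi^2\le A$. So a subsequence converges weakly in $X$ and strongly in $L^2$ to some $Y$ with $a_T(Y)\le A$. For every polynomial $p$ we get $\int p(Y^2-\phi^2)=0$, whence $|Y|=\phi$. This contradicts \eqref{frus}. Therefore $N\ge2$.

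$\bullet$ \emph{Part (c).} We prove the following stronger statement, which is needed later: if $\lambda T^\alpha\ge\tau_k$, there is a polynomial $q$ such that
\begin{align}\label{reg}
(\Omega_q,S)\text{ is $k$-regular on }L^2(0,T),\qquad\text{where }\ \Omega_q(v)=\|v\|^2+\int_0^Tq\,(Sv)^2 .
\end{align}
Take $\lambda=1$ and $(O,q)$ from Lemma \ref{l5}, with $\overline O\subset(0,\infty)$. By \eqref{tail}, $a_T\to a$ in norm on $X(O)$ as $T\to\infty$. So for every large $T$, Lemma \ref{l3} lets us correct $q$ in such a way that $a_T(Y)+\int qY^2$ is $k$-regular on $X(O)$. Fix such a $T$, put $O^c=(0,T)\setminus O$, and extend $q$ by zero.

Let $G_n$ be the solution operator in $L^2(0,T)$ of the form $a_T(Y)+n\int_{O^c}Y^2$ on $X$. Let $G_\infty$ be that of $a_T$ on $X(O)$. If $f_n\rightharpoonup f$ in $L^2$, then $G_nf_n$ is bounded in $X$ and tends to zero in $L^2(O^c)$. Each weak limit $Y$ therefore lies in $X(O)$, and it satisfies $a_T(Y,Z)=\int fZ$ for $Z\in X(O)$. Thus $G_nf_n\to G_\infty f$ in $L^2$. Since $G_\infty$ is compact, $G_n\to G_\infty$ in norm, and so $P_n=G_n^{1/2}\to P_\infty=G_\infty^{1/2}$ in norm.

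The operator $P_n$ is an isometry of $L^2(0,T)$ onto $X$ equipped with the $n$-th form. The operator $P_\infty$ vanishes on $L^2(O^c)$ and is an isometry of $L^2(O)$ onto $(X(O),a_T)$. So the form $\|v\|^2+\int q(P_\infty v)^2$, paired with $P_\infty$, is $k$-regular. Apply Lemma \ref{l3} with $P'=P_n$, $b'(v)=\|v\|^2+\int q(P_nv)^2$ and $n$ large. It gives a polynomial $p$ such that $a_T(Y)+\int\bar qY^2$ is $k$-regular on $X$, where $\bar q=q+p+n1_{O^c}$. Equivalently, $(\Omega_{\bar q},S)$ is $k$-regular.

Finally, choose uniformly bounded polynomials $q_j$ that converge to $\bar q$ a.e. Since $S$ is compact, $\Omega_{q_j}\to\Omega_{\bar q}$ in norm. One more application of Lemma \ref{l3} gives \eqref{reg}. \qed

\subsection{Proof of Theorem \ref{t2}.}

The kernels of $S$ and $S^*$ are $O(|t-s|^{\alpha-1})$. A null vector of $\Omega_q\ge0$ solves $v=-S^*qSv$. Repeated use of Young's inequality shows that $v$ is bounded, so $v$ and $Sv$ are continuous.

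$\bullet$ \emph{The reduced cost.} Let $q=g_{yy}(\cdot,0)$, and let $E$ be the null space of $\Omega_q$. On $E^\perp\cap L^\infty$, the operator $I+S^*qS$ is injective and is a compact perturbation of the identity, hence invertible. The implicit function theorem therefore solves
\begin{align*}
u+S^*g_y(\cdot,Su)\in E,\qquad u=\sum_i\xi_iv_i+w,\quad w\in E^\perp\cap L^\infty,
\end{align*}
by an analytic map $w(\xi)=O(|\xi|^2)$. The second variation at $u$ is $\Omega_q(v)+O(\|u\|_\infty)\|v\|^2$, which is coercive on $E^\perp$ for small $u$. So $w(\xi)$ is the unique minimizer in the definition of $j$. This proves the properties of $j$ stated before the theorem.

$\bullet$ \emph{Independent monomials.} Choose $\ell_1,\dots,\ell_k\in\R^d$ such that no nonzero polynomial of degree at most $r$ vanishes at all of them. Let $\lambda T^\alpha\ge\tau_k$, take $q$ as in \eqref{reg}, and let $E$ be the null space. Since $SE$ is a $k$-dimensional space of continuous functions, there are $0<t_1<\dots<t_k<T$ such that
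\begin{align}\label{eval}
\Lambda e=\big((Se)(t_1),\dots,(Se)(t_k)\big)\quad\text{is an isomorphism of $E$ onto }\R^k .
\end{align}
Choose $e_1,\dots,e_d\in E$ with $((Se_1)(t_i),\dots,(Se_d)(t_i))=\ell_i$ for all $i$. The monomials of degree at most $r$ in $Se_1,\dots,Se_d$ are then linearly independent.

Apply Lemma \ref{l3} with $(b',P')=(\Omega_q,S)$ and $\Sigma(e)=\eps\operatorname{dist}(e,\operatorname{span}(e_1,\dots,e_d))^2$. After $q$ is replaced by $q+p$, the form $\Omega_q$ is nonnegative, and its null space has the basis $v_j=e_j+Re_j$. For small $\eps$, the monomials of degree at most $r$ in $Y_j=Sv_j$ remain independent. Otherwise a normalized relation would pass to the limit a.e.\ along a sequence $\eps\to0$.

$\bullet$ \emph{The higher terms.} Start from $g=\frac12qy^2$, for which $j=0$. For $n=3,\dots,r$ in turn, add to $g$ a term $g_n(t)y^n$ with $g_n$ a polynomial, cut off smoothly outside $|y|\le1$. This does not change $\Omega$ at $u=0$. The change in $j(\xi)$ lies between the values of $\int g_ny^n$ at the old and the new minimizer. Both of these states are $\sum\xi_iY_i+O(|\xi|^2)$, so the change is
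\begin{align*}
\int_0^Tg_n(t)\Big(\sum_i\xi_iY_i(t)\Big)^ndt+O(|\xi|^{n+1}).
\end{align*}
By the independence of the monomials, the integral can be made any homogeneous polynomial of degree $n$ in $\xi$. Choose it so that $j$ and $F$ agree up to degree $n$. \qed

\subsection{Proof of Theorem \ref{t3}.}

$\bullet$ \emph{Part (a).} Let $\lambda T^\alpha\ge\tau_m$. Take $q$ as in \eqref{reg} and $t_i$ as in \eqref{eval}, with $k=m$. Since $\alpha>1/2$, the map $\Lambda$ is continuous on all of $L^2(0,T)$. So $\mathcal W=\ker\Lambda$ is a closed complement of $E$.

Let $\mathcal L=\{(\ell_1\cdot\xi,\dots,\ell_m\cdot\xi):\xi\in\R^d\}$. Apply Lemma \ref{l3} with $(b',P')=(\Omega_q,S)$ and $\Sigma(e)=\delta\operatorname{dist}(\Lambda e,\mathcal L)^2$ for a small $\delta>0$, and replace $q$ by $q+p$. Every control is uniquely $u=e+Re+w$ with $e\in E$, $w\in\mathcal W$, and $x=\Lambda u=\Lambda e$. In the linear coordinates $(x,w)$,
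\begin{align}\label{J}
J(u)=\mathcal F(x)+\frac12\Omega_q(w),\qquad\mathcal F(x)=\frac\delta2\operatorname{dist}(x,\mathcal L)^2+\sum_{i=1}^mh^i(x_i),
\end{align}
and $\Omega_q$ is coercive on $\mathcal W$.

Choose $\gamma$ so large that $\psi_i(z)=\varphi_i(z/\gamma)$ satisfies $|\psi_i''|\le\delta/2$. Then $\chi_i(z)=z-\psi_i'(z)/\delta$ is a diffeomorphism of $\R$. Define $h^i$ by
\begin{align*}
h^i(\chi_i(z))=\psi_i(z)-\frac{\psi_i'(z)^2}{2\delta}.
\end{align*}
Differentiation gives $h^i_y(\chi_i(z))=\psi_i'(z)$ and $-\delta/3\le h^i_{yy}\le\delta$. So $x_i\mapsto\frac\delta2(x_i-z)^2+h^i(x_i)$ is uniformly convex, and it has its minimum $\psi_i(z)$ at $x_i=\chi_i(z)$. Consequently
\begin{align*}
\mathcal G(x,\xi)=\sum_{i=1}^m\Big[\frac\delta2(x_i-\gamma\ell_i\cdot\xi)^2+h^i(x_i)\Big]
\end{align*}
is uniformly convex in $x$ and in $\xi$ separately, and
\begin{align*}
\min_\xi\mathcal G(x,\xi)=\mathcal F(x),\qquad\min_x\mathcal G(x,\xi)=F(\xi).
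\end{align*}

Minimizing over a uniformly convex variable induces a bijection on critical points and on global minimizers, and it preserves their values. It replaces the Hessian by the Schur complement of a positive definite block, so it also preserves index and nullity. Apply this to the two minimizations of $\mathcal G$ and to the minimization over $w$ in \eqref{J}. This proves (a), where $u_\xi$ is the control with coordinates $x_i=\chi_i(\gamma\ell_i\cdot\xi)$ and $w=0$.

$\bullet$ \emph{Part (b).} For $\xi=(\xi',\xi'')\in\R^n\times\R^l=\R^d$, put $P(\xi)=\sum_j(\xi''_j-P_j(\xi'))^2$. For large $M$, the set $Z$ is homeomorphic to $\{P=0\}\cap B$, where $B=[-M,M]^n\times[0,M]^l$.

Powers of linear forms span the polynomials, so $P=\sum_i\varphi_i(\ell_i\cdot\xi)$. Cut off the $\varphi_i$ to have compact support, without changing the sum on $B+[-1,1]^d$. For each coordinate $\xi_j$, add a smooth nonnegative function of $\xi_j$ that vanishes exactly on the $j$-th side of $B$ and equals a constant greater than $\sum_i\|\varphi_i\|_\infty$ at distance at least $1$ from that side. The resulting $F$ is as in (a). It is nonnegative, and its zero set is $\{P=0\}\cap B$. So (a) applies.

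Every closed smooth manifold is diffeomorphic to a real algebraic set, by the Nash--Tognoli theorem \cite{to}. A finite simplicial complex is given by $x_i\ge0$, $\sum x_i=1$ and $\prod_{i\in A}x_i=0$ for each set $A$ of vertices that is not a face. Both are of the form $Z$. \qed

\begin{example}
Take the exponent $\alpha=1/2$, which is used in the example of \cite{gm}, and consider
\begin{align*}
y(t)=\int_0^t\frac{y(s)+u(s)}{\sqrt{t-s}}\,ds,\qquad J(u)=\int_0^T\Big[\frac12u^2+g(t,y)\Big]dt\longrightarrow\min .
\end{align*}
After rescaling $u$ and $J$, this is \eqref{state}--\eqref{cost} with $\lambda=\sqrt\pi$. We have
\begin{align*}
\int_1^\infty\frac{d\rho}{(\rho(\rho-x))^{3/2}}=\frac2{x^2}\Big(\frac{2-x}{\sqrt{1-x}}-2\Big),\qquad\text{so}\qquad\Phi(x)=\frac{2-x}{\sqrt{\pi x(1-x)}} .
\end{align*}
The identity $(2-x)^2-8x(1-x)=(3x-2)^2$ gives $\kappa_{1/2}=\sqrt{8/\pi}$. Hence the second-order maximum principle has at most one direction of equality, for every $g$ satisfying (A1), if and only if
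\begin{align*}
T\le\frac8{\pi^2}=0.8105\ldots
\end{align*}
In particular, on $[0,1]$ there is a polynomial $q$ for which the optimal controls of the problem with $g=\frac12q(t)y^2$ contain a plane.
\end{example}

\end{document}
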